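# Bell nonlocality and collusion in the Bertrand duopoly with independent private costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bertrand duopoly with linear demand in which each firm knows only its own cost function and may measure its part of a shared quantum state before quoting a price. The costs are independent, and they may be nonlinear and differently distributed for the two firms. We prove that such markets simulate every finite two-player Bayesian game exactly, with one market serving for all shared states. For every entangled pure two-qubit state and every $\varepsilon>0$, we then construct a market in which the state supports an equilibrium giving each firm at least $1/2-\varepsilon$ of the monopoly profit. With classical correlation or any Bell-local state, every equilibrium of that market gives the firms at most $\varepsilon$ of it in total. Both results also hold with convex costs if a continuum of types is allowed. Finally, a finite-dimensional state outperforms all local resources in some market if and only if it is Bell nonlocal, and it is undecidable whether some finite-dimensional state supports nearly the monopoly profit in a given market.

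## 1 Introduction

Quantum models of oligopoly ask whether entanglement can move competing firms towards the cartel outcome. For quantity competition, the scheme of Li, Du and Massar [1] gives a positive answer. Frąckiewicz and Sładkowski [2] took up price competition with a homogeneous good, where undercutting drives the classical profits to zero. They found that the Li–Du–Massar scheme has no pure equilibrium profitable for both firms. A second scheme, based on the state

$$|\Psi_\gamma\rangle=\cos\gamma\,|00\rangle+\mathrm i\sin\gamma\,|11\rangle, \tag{1}$$

divides the monopoly profit equally when $\gamma=\pi/4$. In both schemes an apparatus mixes the firms' inputs before they become prices, which changes the rules of the market (compare [3]). The second scheme depends only on the reduced states, so a separable state would give the same game. This leaves open what entanglement itself can do under Bertrand's own rules.

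To isolate its effect, we let the firms share a state, measure it in any way they like, and quote ordinary prices, as in the framework of [4, 5]. With known, equal and constant marginal costs nothing is gained, because the outcome is a correlated equilibrium and these have zero profit [6]. In games with private information, quantum advantages are known, including pricing and bidding examples [7, 8]. Banik et al. [9] obtained an advantage for every entangled pure two-qubit state, and Groisman et al. [10] an unbounded one in multiplayer games. Wang, Scarpa and Winter [11] showed that even separable states can beat classical correlation.

In those works the payoff table is chosen freely, typically to contain a Bell expression in the players' types. A Bertrand market with independent private costs, in the tradition of Spulber [12], seems to leave no room for this. A firm's payoff does not involve the rival's type, and the only interaction is a comparison of two numbers.

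Our first purpose is to show that, once nonlinear costs are allowed, this loses nothing: every finite two-player Bayesian game can be simulated exactly (Theorem 1). Our second purpose is to convert the simulation into profit. An arbitrarily weakly entangled state (1) can take a suitable market from almost zero profit to almost equal shares of the monopoly profit (Theorem 2). Among finite-dimensional states, exactly the Bell nonlocal ones beat all local resources in some market (Theorem 3). The possibility of such collusion is undecidable (Theorem 4). The cost distributions are constructed for these purposes, and the profitable equilibrium is not unique.

Zero-sum side games that enforce constraints are a familiar device [11, 13]. Hajiaghayi and Shin [14] use replicas of players to simulate polymatrix games in networks of many Bertrand sellers. Here there are two sellers in one market, and the simulation must be exact against all quantum measurements.

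## 2 Bertrand duopoly problem with private costs

The demand is $q(p)=\max\{1-p,0\}$. The revenue $R(p)=pq(p)$ is strictly decreasing on $[1/2,1]$.

A *market* specifies for each firm a finite set of types with positive probabilities. The two types are drawn independently, and each firm learns only its own. Type $t$ has a continuous nondecreasing cost function $C_t$ on $[0,1]$ with $C_t(0)=0$. Put $\pi_t(p)=R(p)-C_t(q(p))$. If type $t$ quotes $p$ and the rival quotes $p'$, its payoff is

$$\begin{cases}\pi_t(p)&\text{if }p<p',\\ \tfrac12\pi_t(p)&\text{if }p=p',\\ 0&\text{if }p>p'.\end{cases} \tag{2}$$

Thus a tie is settled by a fair coin. With the single cost function $C(q)=cq$, this is the classical game of [2] with $a=1$. The *monopoly profit* is $\Pi=\max_{t,p}\pi_t(p)$. The sum of the two payoffs never exceeds $\Pi$.

The firms share a *resource*, independent of their types. It is either a bipartite density operator $\rho$ or a pair of private classical signals. For bounded Hermitian operators $X$ of firm 1 and $Y$ of firm 2, write

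$$\langle X,Y\rangle=\langle Y,X\rangle=\operatorname{tr}\rho(X\otimes Y).$$

In the classical case, operators are bounded functions of a firm's signal and $\langle X,Y\rangle=\mathbb E[XY]$. An *effect* is an operator $0\le E\le1$, and its probability is $P(E)=\langle E,1\rangle$.

A strategy assigns to each type a measurement (POVM) whose outcome is a price in $[0,\infty)$. An *equilibrium* is a profile in which no type gains by using any other measurement. For classical resources these are the correlated equilibria.

A resource is *local* if the statistics of any finitely many finite-outcome measurements are a mixture of deterministic assignments of outcomes. Otherwise it is *Bell nonlocal*. All classical resources and separable states are local.

It is convenient to work with finitely many prices. In a *menu game*, each firm has an *idle* type, which quotes 1 and earns nothing. Every other type $t$ chooses from a finite menu $Z_t\subset(1/2,1)$ and receives a reward $r_t(z)>0$ if its price $z$ is the lower one. No price lies on menus of both firms. The rewards are *admissible* if $R-r_t$ is positive and strictly decreasing on each $Z_t$. Sufficiently small rewards are always admissible.

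**Lemma 1.** *For every menu game with admissible rewards there is a market with piecewise linear costs that has the same equilibria and equilibrium payoffs for every resource, when all prices $p\ge1$ are identified. Its monopoly profit is the largest reward.*

*Proof.* Give the idle types the cost $C(q)=q$, so their profit is negative for $p<1$. For a type with menu $z_1<\dots<z_m$, fix a small $\tau>0$ and define the continuous function $K(p)=C_t(1-p)$ as follows:

- $K(z_k)=R(z_k)-r_t(z_k)$, and $K=1$ on $[0,z_1-\tau]$;
- $K$ is linear on each $[z_k-\tau,z_k]$ and constant on each $[z_k,z_{k+1}-\tau]$;
- $K(p)=\min\{K(z_m),1-p\}$ on $[z_m,1]$.

This is a staircase cost, as in production by batches. For small $\tau$, the intervals $[z-\tau,z]$ of distinct menu prices are disjoint, and $\pi_t$ is strictly increasing on those with $z\in Z_t$.

In equilibrium the idle types earn zero. Hence both prices are at least 1 when they meet. The distribution of a type's price does not depend on the rival's type, so idle types always quote at least 1.

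For another type, a price $p\le z_1-\tau$ has negative profit; replace it by $z_1$. Any other price outside the intervals $(z_k-\tau,z_k]$ has smaller profit than the nearest menu price below it; replace it by that price. These replacements never lower the payoff, and they raise it strictly against the idle type.

So in equilibrium each non-idle type quotes only in its own intervals. Raising a price to the right end of its interval then leaves the winner unchanged and again gains strictly against the idle type. Thus only menu prices are used. Conversely, the same replacements show that no deviation from a menu profile does better than a deviation within the menus. ∎

## 3 Quantum Bertrand duopoly

### 3.1 Simulation of a Bayesian game

Let $\Gamma$ be a finite two-player Bayesian game, and let $I$ and $J$ be the sets of (type, action) pairs of its players. A strategy of player 1 is a family of effects $A=(A_i)_{i\in I}$ that sum to 1 over the actions of each type. Similarly, player 2 chooses $B=(B_j)_{j\in J}$. The expected payoffs are

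$$\sum_{i,j}U_{ij}\langle A_i,B_j\rangle\qquad\text{and}\qquad\sum_{i,j}V_{ij}\langle A_i,B_j\rangle . \tag{3}$$

The prior is absorbed into the real matrices $U$ and $V$, so correlated types and payoffs depending on both types are allowed.

**Theorem 1.** *For every $\Gamma$ there is a market whose types include those of $\Gamma$, together with distinct prices $p_i$ $(i\in I)$ and $p_j$ $(j\in J)$, such that the following holds for every resource.*

*(a) In every equilibrium of the market, the types of $\Gamma$ quote only the prices assigned to their actions, and the resulting profile $(A,B)$ is an equilibrium of $\Gamma$.*

*(b) Every equilibrium of $\Gamma$ arises in this way.*

By Lemma 1 it suffices to construct a menu game. Auxiliary types will carry a copy of each action to many places on the price axis, and the rival's types will keep the copies accurate. Adding constants to the matrices does not change the equilibria, so we assume $U_{ij}\ge2$ and $V_{ij}\le-2$. Fix $s\in(0,1/4)$ and $i_0\in I$.

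**Prices.** In increasing order we place a price $e_0$, an interval called the *ordinary zone*, prices $e_1$ and $e_2$, and one *block* for each $(i,j)\in I\times J$. Firm 1 owns $e_0$ and $e_1$, and firm 2 owns $e_2$.

A block consists of a lower *site*, then one *anchor* price for each firm, then an upper site. A site consists of eight prices, numbered 1 to 8 in increasing order. Table 1 gives their owners and roles.

*Table 1. Prices within a site.*

| Owner | Guard's menu | Lower site: entrance, exit | Upper site: entrance, exit |
|---|---|---|---|
| Firm 1 | 1, 8 | 3, 5 | 5, 3 |
| Firm 2 | 2, 7 | 6, 4 | 6, 4 |

The *route* of $i\in I$ visits all sites of the blocks $(i,\cdot)$ in a fixed order, using the entrances and exits of firm 1. It ends at $e_1$, except that the route of $i_0$ ends at $e_0$. The route of $j\in J$ visits the sites of the blocks $(\cdot,j)$ using the prices of firm 2, and ends at $e_2$. The prices $p_i$ and $p_j$ are the first entrances of these routes.

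**Types.** Each firm has the following types.

1. An idle type, with probability $s$.
2. The types of the corresponding player of $\Gamma$, each with probability $\nu^2$. Their menus consist of the prices assigned to their actions.
3. For each site, a *guard* with the menu in Table 1, and a *carrier*. The carrier's menu consists of the firm's exit from that site and the next entrance on the route, or the route's end if the site is the last. Guards and carriers are called *auxiliary*, and each has probability $\nu$.
4. For each block, an anchor type whose only price is the firm's anchor price.
5. *Ordinary* types, which take up the remaining probability. They may have any menus in the ordinary zone and any admissible rewards.

The number $\nu>0$ and the anchor probabilities are chosen below.

**Rewards.** Consider a fictitious reference profile in which the auxiliary types toss fair coins and the types of $\Gamma$ belonging to firm $f$ quote $e_f$. For a price $z$ of firm $f$ outside the ordinary zone, let $Q_f(z)$ be its winning probability against this profile. It does not depend on what the ordinary types do. Define the *weight*

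$$w_f(z)=s/Q_f(z).$$

Every type in items 2–4 gets rewards $r_t(z)=\theta_tw_f(z)$, with $\theta_t>0$ small enough for admissibility.

#### Nash equilibrium analysis

We describe a strategy by the probability it moves relative to the reference profile. Call the higher price of a guard its *head*. The head of a carrier is its price other than the exit. In both cases the remaining price is the *tail*.

An auxiliary type $k$ of firm 1 that quotes its head on the effect $E_k$ moves the amount

$$\xi_k=\nu(E_k-\tfrac12)$$

from tail to head. We write $\zeta_l$ for the corresponding amounts of firm 2. In addition, $\nu^2A_i$ is moved from $e_1$ to $p_i$, and $\nu^2B_j$ from $e_2$ to $p_j$.

Let the operator $\Delta_f(z)$ be the net amount that firm $f$ moves upwards across $z$. Put

$$W_1(z)=w_1(z)\Delta_2(z),\qquad W_2(z)=w_2(z)\Delta_1(z).$$

For a type of firm $f$ in items 2–4, quoting $z$ on the effect $E$ contributes

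$$\theta_t\langle E,\ s+W_f(z)\rangle \tag{4}$$

to its payoff. The *gain* of an auxiliary type is $W_f(\text{head})-W_f(\text{tail})$. The vectors of gains of the two firms have the form

$$g=M\zeta+\nu^2LB,\qquad g'=M'\xi+\nu^2L'A. \tag{5}$$

The real matrices in (5) depend linearly on the weights, and $M$ and $M'$ are square. The weights at $e_0$ and $e_1$ do not enter, since $\Delta_2$ vanishes there.

If all the other weights equal 1, then

$$M'=-M^{\mathsf T}. \tag{6}$$

Indeed, $M_{kl}$ is then the alternating sum of the four indicators that a price of $l$ exceeds a price of $k$. The entry $M'_{lk}$ is the same sum for the complementary indicators.

**1. Weights constant on each site.** Suppose that $w_f$ takes a single positive value $w_f^-(i,j)$ on the lower site of block $(i,j)$, and a single positive value $w_f^+(i,j)$ on the upper site. We solve $g=0$ for $\zeta$.

A guard of firm 1 has zero gain exactly when $\Delta_2$ agrees at positions 1 and 8. This says that firm 2 removes from its exit as much as it brings to its entrance. Hence every carrier on route $j$ moves $\nu^2B_j$.

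If the guard of firm 2 at a site of block $(i,j)$ moves $\psi$, then $\Delta_2$ equals $\psi$ at position 3 and $\psi+\nu^2B_j$ at position 5. The zero gains of firm 1's carriers now determine every $\psi$ uniquely, working backwards along each route from its end, where $W_1=0$. Summing $W_1(\text{entrance})-W_1(\text{exit})$ along route $i$ gives

$$W_1(p_i)=\nu^2\sum_j\bigl(w_1^+(i,j)-w_1^-(i,j)\bigr)B_j. \tag{7}$$

The system $g'=0$ is solved in the same way. Every carrier on route $i$ moves $\nu^2A_i$, so $W_2(e_2)=0$. If the guard of firm 1 moves $\varphi$, then $\Delta_1$ equals $\varphi$ at position 6 and $\varphi\pm\nu^2A_i$ at position 4, with the plus sign in the upper site. Therefore

$$W_2(p_j)=-\nu^2\sum_i\bigl(w_2^+(i,j)-w_2^-(i,j)\bigr)A_i. \tag{8}$$

Taking $A=B=0$ and scalar unknowns in this computation shows that $M$ and $M'$ are invertible.

**2. Choice of the probabilities.** Let $\mathcal B$ be the compact box of pairs $(U',V')$ whose entries differ from those of $(U,V)$ by at most 1.

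At $\nu=0$, the weight at a site is $s/(s+m)$, where $m$ is the probability of the rival's anchors above it. It is constant on the site. For small $\lambda>0$ and $(U',V')\in\mathcal B$, choose the anchor probabilities block by block, from the top, so that at $\nu=0$

$$w_1^+(i,j)-w_1^-(i,j)=\lambda U'_{ij},\qquad w_2^+(i,j)-w_2^-(i,j)=-\lambda V'_{ij}.$$

These probabilities are positive and continuous in $(U',V')$.

As $\lambda\to0$, the weights entering (5) tend to 1 uniformly on $\mathcal B$. By (6), we can fix $\lambda$ so small that, throughout $\mathcal B$, each firm's anchors have total probability below $s/2$ and the matrix

$$S=(M+M'^{\mathsf T})M^{-1}$$

has all absolute column sums below $1/4$. By compactness, this bound persists for all small $\nu>0$, and $M$ and $M'$ keep uniformly bounded inverses.

The solutions of $g'=0$ and $g=0$ are

$$\xi^*=-\nu^2M'^{-1}L'A,\qquad\zeta^*=-\nu^2M^{-1}LB.$$

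Substituting them gives

$$W_1(p_i)=\lambda\nu^2\sum_j\widetilde U_{ij}B_j,\qquad W_2(p_j)=\lambda\nu^2\sum_i\widetilde V_{ij}A_i. \tag{9}$$

The matrices $(\widetilde U,\widetilde V)$ are continuous functions of the weights, and hence of $(U',V',\nu)$. By (7) and (8), they equal $(U',V')$ at $\nu=0$. For small $\nu>0$, the continuous map

$$(U',V')\longmapsto(U,V)+(U',V')-(\widetilde U,\widetilde V)$$

therefore sends $\mathcal B$ into itself. We take a fixed point, which exists by Brouwer's theorem. Then (9) holds with $(\widetilde U,\widetilde V)=(U,V)$ exactly.

We also choose $\nu$ so small that each firm's non-ordinary types have total probability at most $2s$, and that for all strategies $A,B$

$$\|\xi_k^*\|\le\frac\nu4,\qquad\|\zeta_l^*\|\le\frac\nu4,\qquad\|\nu^{-2}\xi^*_{k_0}-A_{i_0}\|\le\frac14. \tag{10}$$

Here $k_0$ is the last carrier on route $i_0$. The first two bounds hold because the coefficients of $\xi^*$ and $\zeta^*$ are $O(\nu^2)$. The third follows from step 1 and continuity. All these choices are uniform on $\mathcal B$ and independent of the resource.

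**3. Auxiliary types in equilibrium.** For an operator $Y$ of either firm, define the seminorm

$$|Y|=\sup_{\|X\|\le1}\langle X,Y\rangle,$$

where $X$ ranges over the Hermitian operators of the other firm.

In an equilibrium, (4) shows that type $k$ maximizes $\langle\xi_k,g_k\rangle$ subject to $\|\xi_k\|\le\nu/2$. The maximum is $\nu|g_k|/2$. By (10),

$$\langle\xi_k-\xi_k^*,g_k\rangle\ge\frac\nu4|g_k|,\qquad\text{and likewise}\qquad\langle\zeta_l-\zeta_l^*,g'_l\rangle\ge\frac\nu4|g'_l|.$$

Add these inequalities and use $g=M(\zeta-\zeta^*)$ and $g'=M'(\xi-\xi^*)$. This gives

$$\frac\nu4\Bigl(\sum_k|g_k|+\sum_l|g'_l|\Bigr)\le\sum_k\langle\xi_k-\xi_k^*,(Sg)_k\rangle\le\frac{3\nu}{4}\cdot\frac14\sum_k|g_k|.$$

Hence all gains have seminorm zero. Since $M$ and $M'$ are invertible, so do all entries of $\xi-\xi^*$ and $\zeta-\zeta^*$. We may thus replace $\xi,\zeta$ by $\xi^*,\zeta^*$ when computing the rival's payoff from any measurement.

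**4. Types of $\Gamma$.** By (4) and (9), a type $t$ of player 1 that uses the measurement $(A_i')$ earns

$$\theta_t\Bigl(s+\lambda\nu^2\sum_{i\text{ of type }t}\ \sum_jU_{ij}\langle A'_i,B_j\rangle\Bigr). \tag{11}$$

The analogous formula holds for player 2. This proves (a).

Conversely, given an equilibrium $(A,B)$ of $\Gamma$, let the auxiliary types use $\frac12+\xi_k^*/\nu$ and $\frac12+\zeta_l^*/\nu$. These are effects by (10). All gains vanish, so the auxiliary types are playing best replies. By (11), so are the types of $\Gamma$, whatever the ordinary types do. Giving each firm one ordinary type with a single price proves (b). ∎

### 3.2 From zero profit to monopoly profit

The types of $\Gamma$ are rare. We now choose the ordinary types so that one action of $\Gamma$ controls almost all the profit. The mechanism is an infection argument in the spirit of Rubinstein [15].

**Lemma 2.** *For every $\varepsilon>0$ there is $\delta>0$ with the following property. For every $\Gamma$ and $i_0\in I$, the market in Theorem 1 can be chosen so that, in every equilibrium with any resource:*

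*(a) if $P(A_{i_0})\ge1-\delta$, the total expected profit is at most $\varepsilon\Pi$;*

*(b) if $P(A_{i_0})\le\delta$, each firm's expected profit is at least $(1/2-\varepsilon)\Pi$.*

Fix a large integer $N$ and put $\eta=1/(8N)$, $s=\eta^2$ and $\Pi=1/8$. The ordinary types are numbered $1,\dots,2N$. Odd ones belong to firm 2 and even ones to firm 1. They share their firm's remaining probability equally, so each has probability at least $1/(2N)=4\eta$.

Type $k<2N$ has menu $\{l_k,h_k\}$, and type $2N$ has menu $\{h_{2N}\}$, where

$$l_1<\dots<l_{2N-1}<h_{2N}<\dots<h_1\le\tfrac34.$$

Every $h_k$ has reward $\Pi$, and $l_k$ has reward $\eta\Pi$ for $k\ge2$. The reward at $l_1$, chosen below, is at most $\eta\Pi$. These rewards are admissible. All non-ordinary rewards are taken smaller than $\Pi$.

#### Nash equilibrium analysis

Let $H_k$ be the effect on which type $k$ quotes $h_k$, and let the rival's operator $G_k$ give the probability of winning at $h_k$. The intervals $[l_k,h_k]$ are nested. The winning probability at $l_k$ is therefore $G_k+n_k$, where the constant $n_k\in[4\eta,1]$ is the probability that the rival's price lies between $l_k$ and $h_k$.

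If the advantage of $h_k$ over $l_k$ is a positive multiple of an operator $D_k$, then optimality implies

$$\langle H_k,D_k\rangle\ge0\ge\langle1-H_k,D_k\rangle. \tag{12}$$

**1. Type 1.** By step 3 above, we may take $G_1=Q-\xi^*_{k_0}$ with a constant $Q\in[s,2s]$. Put $y=Q-\nu^2/2>0$ and give $l_1$ the reward $\Pi y/(y+n_1)\le\eta\Pi$. The advantage of $h_1$ is then a positive multiple of $G_1-y$, so we can take $D_1=\frac12-\nu^{-2}\xi_{k_0}^*$. By (10),

$$\tfrac14-A_{i_0}\le D_1\le\tfrac34-A_{i_0}.$$

Now (12) gives

$$P(H_1)\le4P(1-A_{i_0}),\qquad P(1-H_1)\le4P(A_{i_0}).$$

**2. Types $2\le k<2N$.** Here $D_k=(1-\eta)G_k-\eta n_k$. We have $4\eta H_{k-1}\le G_k\le2s+\sum_mH_m$, where the sum runs over the rival's types $m<k$. Hence

$$\eta(2H_{k-1}-1)\le D_k\le\sum_mH_m-2\eta^2.$$

By (12),

$$P(H_k)\le\frac1{2\eta^2}\sum_{m<k}P(H_m),\qquad P(1-H_k)\le2P(1-H_{k-1}).$$

**3. Profits.** By induction, there is a constant $c_N$ depending only on $N$ such that

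$$\sum_{k<2N}P(H_k)\le c_NP(1-A_{i_0}),\qquad\sum_kP(1-H_k)\le c_NP(A_{i_0}).$$

If both firms are ordinary and firm 2 quotes a low price, the winner earns at most $\eta\Pi$. In case (a), the total profit is therefore at most $(\eta+4s+c_N\delta)\Pi$.

When both firms quote high prices, each wins for at least $N(N-1)/2$ of the $N^2$ pairs of ordinary types. In case (b), each firm therefore earns at least

$$(1-2s)^2(1-c_N\delta)\,\frac{N-1}{2N}\,\Pi.$$

Choosing first $N$ and then $\delta$ gives the required bounds.

**4. Existence.** It remains to check Theorem 1(b) for this market. Among the ordinary types, $D_k$ depends only on those with smaller index, so best replies can be chosen in the order $k=1,2,\dots$. A best reply exists: take the positive spectral projection of the partial trace of $\rho D_k$ over the rival's system. In the classical case, take the event that the conditional expectation of $D_k$ is positive. ∎

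### 3.3 Bertrand duopoly with a two-qubit state

We say that a market *$\varepsilon$-separates* a state if both rows of Table 2 hold.

*Table 2. Equilibria of a market that $\varepsilon$-separates a state.*

| Resource | Equilibria | Expected profit |
|---|---|---|
| Any local resource | All | At most $\varepsilon\Pi$ in total |
| The given state | At least one | At least $(1/2-\varepsilon)\Pi$ for each firm |

**Theorem 2.** *For every $\gamma\in(0,\pi/4]$ and $\varepsilon>0$, some market $\varepsilon$-separates $|\Psi_\gamma\rangle$. The same holds for the two-mode squeezed vacuum of the Li–Du–Massar scheme with any positive squeezing parameter.*

Every entangled pure two-qubit state is locally equivalent to one of the states (1), so the theorem covers all of them.

We build $\Gamma$ from the tilted CHSH expression of Acín, Massar and Pironio [16]. Put

$$d=\cos2\gamma,\qquad\sigma=\sin2\gamma,\qquad\kappa=\sqrt{1+\sigma^2}.$$

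Since $d^2+\kappa^2=2$ and $d\ne\kappa$, we have $d+\kappa<2$.

Each player has types 0 and 1. Their actions are $x_0,x_1$ for player 1 and $y_0,y_1$ for player 2, all in $\{-1,0,1\}$. Action 0 means staying out and pays zero. Write $y_\pm=\kappa(y_0\pm y_1)/2$. The types of player 1 and player 2 that enter receive, respectively,

$$\begin{aligned}u_0&=(x_0-d)y_++dx_0-1,\\ u_1&=x_1y_-+dy_+-1,\\ v_m&=\tfrac12(\kappa y_m+d)x_0+\tfrac12(-1)^m(\kappa y_m-d)x_1-1\qquad(m=0,1),\end{aligned} \tag{13}$$

less a fine of 4 for each type of the opponent that stays out. A player's payoff is the sum over its two types. Every term involves at most one type of each player, so the game has the form (3). Let $i_0$ be the pair in which type 0 of player 1 stays out.

#### Nash equilibrium analysis

**1. Local resources.** Consider a deterministic profile. If all four types enter, then one of $y_\pm$ is zero, and

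$$u_0+u_1=v_0+v_1=x_0y_++x_1y_-+dx_0-2\le\kappa+d-2<0. \tag{14}$$

If some types enter and others stay out, at least one fine is paid. Since $|y_+|+|y_-|\le\kappa$, each expression in (13) is at most $2(\kappa-1)<1$ for an entering type. The sum of payoffs is again negative.

In equilibrium both payoffs are nonnegative, since staying out is possible. With a local resource, their sum is an average over deterministic profiles. Hence all types stay out, and $P(A_{i_0})=1$.

**2. The state (1).** Remove the factor $\mathrm i$ by a local phase. For the Pauli operators $X$ and $Z$ we then have

$$\langle Z,Z\rangle=1,\qquad\langle X,X\rangle=\sigma,\qquad\langle Z,1\rangle=d.$$

Let all types enter. Player 1 obtains $x_0$ and $x_1$ by measuring $Z$ and $X$, respectively. Player 2 obtains $y_m$ by measuring $(Z+(-1)^m\sigma X)/\kappa$. By the identity in (14), each player earns $1+\sigma^2+d^2-2=0$.

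Against this profile, the payoff operators of an action $x=\pm1$ or $y=\pm1$ are

$$(x-d)Z-(1-dx),\qquad x\sigma X+dZ-1,\qquad\tfrac12(\kappa y+d)Z\pm\tfrac12(\kappa y-d)X-1.$$

They are negative semidefinite, because $|x-d|=1-dx$, $\sigma^2+d^2=1$ and $\kappa^2+d^2=2$. No measurement earns more than zero. This is therefore an equilibrium with $P(A_{i_0})=0$, and Lemma 2 gives the required market.

**3. The squeezed vacuum.** With squeezing parameter $r>0$, this state is proportional to $\sum_n(-\tanh r)^n|nn\rangle$. Writing $n=2k+m$ with $m\in\{0,1\}$ factors out a two-qubit state proportional to $|00\rangle-\tanh r\,|11\rangle$. The players use that factor as in step 2. The payoff operators remain negative semidefinite on the whole space, so the same argument applies. ∎

Staying out is an equilibrium of $\Gamma$ with every resource. Thus the first row of Table 2 is not vacuous, and a low-profit equilibrium also exists with entanglement. The low prices can be placed near $1/2$ and the high prices near $3/4$, so the two equilibria can differ substantially for consumers too.

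### 3.4 Bertrand duopoly with an arbitrary state

**Theorem 3.** *Let $\rho$ be a finite-dimensional bipartite state.*

*(a) The state $\rho$ is Bell nonlocal if and only if, in some market, it supports an equilibrium whose total profit exceeds the supremum over all equilibria with local resources.*

*(b) If $\rho$ is Bell nonlocal, then for every $\varepsilon>0$ there are an integer $n$ and a market that $\varepsilon$-separates $\rho^{\otimes n}$.*

**Theorem 4.** *Fix $0<\varepsilon<1/3$. No algorithm, given a market with piecewise linear costs and real algebraic data, distinguishes between the following cases:*

*(i) some finite-dimensional state supports an equilibrium in which each firm earns at least $(1/2-\varepsilon)\Pi$;*

*(ii) with every finite-dimensional state, every equilibrium has total profit at most $\varepsilon\Pi$.*

#### Nash equilibrium analysis

*Proof of Theorem 3(a).* A local state cannot exceed a supremum that includes it. If $\rho$ is nonlocal, it violates a linear Bell inequality. Take its Bell expression as the common payoff of $\Gamma$. By compactness this payoff has a maximizer over measurements on $\rho$. The maximizer is an equilibrium, and its value exceeds the local bound.

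In the market of Theorem 1, give all types of player 1 the same factor $\theta_t$. By (11), their contribution to equilibrium profit is a strictly increasing affine function of the Bell expression. Scale down all other rewards until they are smaller than the resulting gap. This does not change the equilibria, and it proves the claim. ∎

For the remaining statements we use nonlocal games. In such a game $\mathcal G$, a referee draws two questions and accepts or rejects the answers by a fixed rule.

Given $\mathcal G$, define $\Gamma$ as follows. The questions are the types, and each player may answer or abstain. Answering costs $1/4$. Each player receives 1 if both answer and the referee accepts. Let $F$ be the effect that player 2 answers, averaged over its question.

Give player 1 one extra type, which affects no other type's payoff. Its action $i_0$ pays zero, and its other action has payoff operator $F-\frac12$. As in (12), a best reply satisfies

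$$P(1-A_{i_0})\le2P(F),\qquad P(A_{i_0})\le2P(1-F). \tag{15}$$

Apply Lemma 2 to $\Gamma$, recalling that $\delta$ depends only on $\varepsilon$. There are two cases.

1. Suppose a resource cannot win $\mathcal G$ with probability above $\delta/8$. Player 2's equilibrium payoff is nonnegative, so $P(F)\le\delta/2$. By (15), every equilibrium of the market has total profit at most $\varepsilon\Pi$.

2. Suppose a finite-dimensional state wins $\mathcal G$ with probability at least $1-\delta/8$. Let $P_1,P_2$ be the probabilities of answering, and choose measurements maximizing
$$\Phi=\Pr(\text{both answer and win})-\tfrac14(P_1+P_2).$$
A unilateral deviation by the question types changes their payoff and $\Phi$ equally. Adding a best reply of the extra type therefore gives an equilibrium. The winning probability is at most $\min\{P_1,P_2\}$, so $\frac12-\frac\delta8\le\Phi\le\frac12P_2$. Since $P_2=P(F)$, (15) gives $P(A_{i_0})\le\delta$. Thus the market has an equilibrium in which each firm earns at least $(1/2-\varepsilon)\Pi$.

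*Proof of Theorem 3(b).* After an affine rescaling, a violated Bell inequality is a game with uniform questions and a randomizing referee, in which $\rho$ beats the classical value.

To make the referee deterministic, attach to each question an independent uniform label from $\{1,\dots,m\}$. Fix the verdicts at random with the prescribed probabilities, independently for different pairs of labelled questions. For any fixed strategy, Hoeffding's inequality bounds the probability of a given change in its value by $e^{-\Omega(m^2)}$. There are only $e^{O(m)}$ deterministic strategies. So for large $m$, some choice of verdicts gives a game of classical value $v$ that $\rho$ wins with probability $v''>v$.

Choose $v<v'<v''$, and let $\mathcal G$ require at least $v'n$ wins in $n$ parallel copies. Rao's concentration theorem [17] states that, for any $v'$ above the classical value, the best classical probability of this event tends to zero as $n\to\infty$. With $\rho^{\otimes n}$ it tends to 1 by the law of large numbers. For large $n$, case 1 applies to all local resources and case 2 applies to $\rho^{\otimes n}$. ∎

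*Proof of Theorem 4.* Let $\omega(\mathcal G)$ be the supremum of the winning probability over finite-dimensional states. Ji et al. [18] give an algorithm that turns a Turing machine into a game with $\omega=1$ if the machine halts, and $\omega\le1/2$ otherwise.

Yuen [19] proves that if $\omega\le1/2$, the $n$-fold parallel repetition has value $O(bn^{-1/4}\log n)$. Here $b$ is the bit length of the answers, and the implied constant is universal. We can thus compute a game with $\omega=1$ in the halting case and $\omega\le\delta/8$ otherwise. Its market satisfies (i) or (ii), respectively.

The market can also be computed. What the equilibrium analysis requires of its parameters is a finite system of polynomial equations and inequalities with rational coefficients. For (10), we impose the corresponding bounds on sums of absolute values of coefficients. We have shown that this system has a real solution. It therefore has a real algebraic solution, which Tarski's decision procedure allows us to find. An algorithm distinguishing (i) from (ii) would now solve the halting problem. ∎

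### 3.5 Bertrand duopoly with convex costs

The staircase costs of Lemma 1 are not convex. We can remove this feature if we allow a continuum of types. Strategies are then measurable in the type, and almost every type must play a best reply.

**Proposition 5.** *Theorems 1, 2 and 3(b) hold with increasing, convex, piecewise linear costs, if each type distribution may have a continuous part of arbitrarily small probability.*

*Proof.* Immediately above every menu price, give the rival of its owner an additional type with a single price and probability $\nu^2$. Call it a *pin*. Pins make no choices and vanish at $\nu=0$, so Sections 3.1 and 3.2 apply with the pins counted as non-ordinary types.

Rewards now increase strictly along every menu. Rescale each type's rewards so that the largest is $\Pi=1/8$. This preserves the equilibria and the bounds of Lemma 2.

Only the order of prices matters in a menu game. Place the $n$ original menu prices at

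$$z_k=\tfrac34+\tau^{n+1-k}\qquad(k=1,\dots,n),$$

where $\tau>0$ is small compared with all parameters chosen so far. Put $z_k^+=z_k+\tau^{n+1}$ and $z_0^+=3/4$. Replace the $k$th pin by types whose prices are uniform on $(z_k,z_k^+]$. Assign this interval to the pin's firm, and assign $(z_{k-1}^+,z_k]$ to the owner of $z_k$.

For a type with menu $y_1<\dots<y_m$, let $K(p)=C_t(1-p)$ interpolate linearly between the points $(y_j,R(y_j)-r_t(y_j))$ and $(1,0)$. The marginal cost on $[y_m,1]$ tends to $1/4$ as $\tau\to0$. On $[y_j,y_{j+1}]$, where $y_{j+1}=z_k$, it is of exact order $\tau^{-(n+1-k)}$.

To the left of $y_1$, use a still larger constant marginal cost, at least 2, that makes $\pi_t$ negative at every price below the assigned interval containing $y_1$. For small $\tau$, marginal cost increases with output, so $C_t$ is convex. The profit $\pi_t$ increases strictly up to $y_m$ and decreases on $[y_m,1]$. Idle types keep the cost $C(q)=q$.

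We now repeat the argument of Lemma 1. Idle types quote at least 1. Other types avoid prices above $y_m$ and prices with negative profit. In particular, each pin quotes within its assigned interval and no higher than its menu price.

Next let $y_{j+1}=z_k$ and $y_j<p\le z_{k-1}^+$. Put

$$u=\min\{1,(p-y_j)/\tau^{n+1}\}.$$

The slope estimate and $p-y_j\le2\tau^{n+2-k}$ give $\pi_t(p)-\pi_t(y_j)=O(\tau u)$. However, $p$ loses to pins of total probability at least $\nu^2u$ that $y_j$ beats, whatever the measurement outcomes. For small $\tau$, the price $y_j$ is therefore strictly better than $p$.

Every remaining price lies at or below one of the type's menu prices, in the same assigned interval. The rival never quotes in that interval, so raising the price to the menu price is a strict improvement. Hence equilibria use only menu prices. Against a menu profile none of these replacements lowers the payoff, which gives the converse. ∎

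In this convex version all menu prices lie close to $3/4$. The gap in profits comes from steep marginal costs rather than from a large change in price.

## 4 Conclusions

We have shown that Bertrand's rule with linear demand and independent private cost functions reproduces the equilibria of any finite two-player Bayesian game, for all classical and quantum resources at once. In suitable markets, the equal division of monopoly profit found in [2] can be approached without changing the rules or restricting the measurements. Any nonzero entanglement in the state (1) suffices, while every local resource leaves the firms with almost nothing. For finite-dimensional states, the ability to outperform local resources in some such market is equivalent to Bell nonlocality.

Our markets have nonlinear costs, are tuned to the state or game in question, and give the two firms different cost distributions. The results do not say how common the effect is. It remains open whether the same gap can occur for every entangled pure state when the costs are identically distributed.
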